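# The Score Fokker-Planck Equation Is Free Without Conservativity and Intractable With It

Claude

*Autonomous unpublished manuscript*

## Abstract

The true scores of a diffusion model are conservative and obey the score Fokker-Planck equation (score FPE). Trained networks have neither property, and several training methods penalize the violation. We study what it costs a polynomial-size network to comply. First, the equation alone is asymptotically free per dimension. Every network in dimension $D$ can be converted, without data and with polynomial overhead, into an *exact* solution of the score FPE whose denoising loss is larger by at most $\tilde O(D^{15/16})$ at every data point. Second, the equation together with conservativity can prevent learning altogether. If one-way functions exist, there is a distribution that a polynomial-size conservative network learns with vanishing KL divergence, while every polynomial-size network with small residual and small curl is asymptotically no better than the score of a product distribution. Such networks lose a constant number of bits per dimension. We locate the residual at which this collapse occurs up to an arbitrarily small power of $D$, and we prove that one-way functions are necessary for it.

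## 1. Introduction

Score-based generative models (Sohl-Dickstein et al., 2015; Ho et al., 2020; Song et al., 2021a) train one network to denoise data at many noise levels. The ideal denoisers are strongly coupled. Each is a gradient field, and all of them come from a single solution of the Fokker-Planck equation. Denoising score matching (DSM; Vincent, 2011) imposes neither constraint.

Lai et al. (2023) expressed the coupling as a system of PDEs, the score FPE. They found that networks with small DSM error violate it badly, and they proposed to penalize the residual. Related penalties are now used for energy-parametrized models (Deveney et al., 2023; Plainer et al., 2025). The rationale is that the true score has zero residual, so the penalty should not conflict with accuracy. Experiments show a conflict nonetheless: FID worsens in Lai et al., and the score matching loss worsens in Deveney et al.

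This rationale has two gaps. The equation may have so many solutions that satisfying it says little. Also, a network of limited size may be able to approximate the true score without being able to approximate it consistently. We show that both things happen, and that conservativity decides which.

**Our contributions.** We prove the following for the variance-exploding diffusion.

(a) Every efficient network can be turned into an efficient exact solution of the score FPE at a vanishing cost in bits per dimension (Theorem 3.1). No assumption is made on the data or on the accuracy of the network.

(b) If one-way functions exist, then imposing the score FPE and conservativity together, even approximately, causes an all-or-nothing collapse on some efficiently samplable distribution (Theorem 4.2).

(c) If one-way functions do not exist, there is no such distribution (Theorem 4.4).

For one choice of parameters, the distribution in (b) behaves as follows.

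| Constraint on a polynomial-size network | Attainable excess DSM loss |
|---|---|
| Conservativity, exactly | $o(1)$ |
| Score FPE, exactly | $o(D)$ |
| Both, approximately | no better than $\Theta(D)$ |

## 2. Background

Let $Y\in\mathbb R^D$ satisfy $\|Y\|\le D$, and let $Z\sim\mathcal N(0,I)$ be independent of it. We write $q_t$ for the density of
$$X_t=Y+\sqrt t\,Z,\qquad t\in[1,T],\qquad T=D^6.$$
Time is indexed by noise variance, and the smooth density $q_1$ is the data distribution. A *network* is a $C^2$ map $s:\mathbb R^D\times[1,T]\to\mathbb R^D$ whose derivatives up to order two grow at most polynomially in $x$. Its DSM loss at a point $y$ and its excess loss are
$$\ell(s;y)=\frac12\int_1^T\mathbb E\Big\|s(y+\sqrt tZ,t)+\frac Z{\sqrt t}\Big\|^2dt,\qquad \mathcal J(s)=\frac12\int_1^T\mathbb E_{q_t}\|s-\nabla\log q_t\|^2dt.$$
The quantities $\mathcal J(s)$ and $\mathbb E\,\ell(s;Y)$ differ by a constant independent of $s$. With the prior $\mathcal N(0,TI)$, the negative evidence lower bound exceeds the entropy of $q_1$ by $\mathcal J(s)+O(D^{-4})$. This excess also bounds the KL divergence from $q_1$ to the output of the reverse SDE (Song et al., 2021b). Thus $\mathcal J/D$ is the gap in nats per dimension.

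The true score makes both of the following vanish:
$$\epsilon[s]=\partial_ts-\tfrac12\nabla\big(\operatorname{div}s+\|s\|^2\big),\qquad \omega[s]=\nabla s-(\nabla s)^\top,$$
where $(\nabla s)_{ij}=\partial_js_i$. The first is the score FPE residual of Lai et al. The second is the curl, and $s$ is *conservative* if $\omega[s]\equiv0$. We measure the two together, only on the noisy data, by
$$\mathcal R(s)=\int_1^T\mathbb E_{q_t}\Big[\|\epsilon[s]\|^2+D\,\|\omega[s]\|_{\rm op}^2\Big]dt.$$
For a conservative network, $\mathcal R$ is the mean squared score FPE residual.

All objects are sequences indexed by $D$, and $D$ is taken large. A network is *efficient* if, for every constant $c$, a polynomial-size Boolean circuit computes $s(x,t)$ within $D^{-c}$ on $[-D^c,D^c]^D\times[1,T]$ from polynomially many binary digits of $(x,t)$. This includes polynomial-size neural networks with standard smooth activations and polynomially bounded weights. The law of $Y$ is *samplable* if, for every $c$, a polynomial-size circuit samples it within Wasserstein-1 distance $D^{-c}$.

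## 3. The score FPE alone is free

The score FPE consists of $D$ equations. For a field $b$ that does not depend on time, it reduces to one: $\operatorname{div}b+\|b\|^2$ must be constant. Integration by parts gives
$$\mathbb E_{q_t}\big[\operatorname{div}b+\|b\|^2\big]=\mathbb E_{q_t}\langle b,\,b-\nabla\log q_t\rangle.$$
The right side vanishes whenever $b$ cannot be improved by rescaling, which is far weaker than being a score. In high dimension a denoiser also has little need of its time input. The next theorem turns these two observations into an exact construction.

**Theorem 3.1.** *There is an absolute constant $C$ such that, for all large $D$ and every network $s$, there is a smooth time-independent network $b$ with*
$$\epsilon[b]\equiv0\qquad\text{and}\qquad \ell(b;y)\le\ell(s;y)+CD^{15/16}\log^2D\quad\text{for every }y\in\mathbb R^D.$$
*The construction uses only evaluations of $s$. If $s$ is efficient, so is $b$.*

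Consequently $\mathcal J(b)\le\mathcal J(s)+o(D)$ for every data distribution at once. Since $b$ has no time input, its residual is zero under every variance-exploding noise schedule.

To build $b$, we smooth $s$ at about $D^{5/8}$ noise levels and combine the resulting fields with weights that depend on $x$. The weights make $\operatorname{div}+\|\cdot\|^2$, taken over $D-1$ of the coordinates, at most a tiny constant. A Riccati equation in the remaining coordinate then absorbs the slack exactly. All proofs are in Appendix B.

## 4. The score FPE with conservativity is intractable

Section 4.1 shows that the two constraints together give a conservation law for the DSM loss. Section 4.2 derives the lower bound from it, and Section 4.3 proves that the computational assumption is necessary.

### 4.1. A conservation law for the denoising loss

**Lemma 4.1.** *For a network $s$, let*
$$F(y,t)=\tfrac12\mathbb E\|s(y+\sqrt tZ,t)+Z/\sqrt t\|^2,\qquad \bar s(y,t)=\mathbb E\,s(y+\sqrt tZ,t).$$
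*Then, with $\epsilon[s]$ and $\omega[s]$ evaluated at $(y+\sqrt tZ,t)$,*
$$\partial_t\bar s-\nabla_yF=\mathbb E\Big[\epsilon[s]+\frac{\omega[s]Z}{2\sqrt t}\Big].\tag{1}$$

When the right side is small, the form $F\,dt+\langle\bar s,dy\rangle$ is nearly closed. The loss accumulated by staying at a point $y$ can then be compared with the loss along an excursion to a nearby point and back. So a network with small residual and curl cannot denoise one example much better than another that is joined to it by a short path in the data. Computational difficulty, however, can change drastically along such a path.

### 4.2. An all-or-nothing threshold

Our data consist of a short key, written with amplitude $\theta$, and a long payload whose parities are biased according to a pseudorandom function of the key. At large amplitude the key can be read, and it helps to denoise the payload. At amplitude zero the payload looks uniform to every efficient network. Almost all examples have large amplitude, and a small fraction interpolate down to zero. An ordinary network fails only on that fraction. By (1), a self-consistent network must fail on the rest too.

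**Theorem 4.2.** *Assume that one-way functions exist (Assumption A.1). Fix $\gamma\in(0,1)$ and any sequence $\delta=\delta_D\in[D^{-2},D]$. There is a samplable distribution with the following properties.*

*(a) An efficient conservative network $s^\circ$ has $\mathcal J(s^\circ)\le\delta$ and $\mathcal R(s^\circ)\le\delta D^{1+\gamma}$.*

*(b) The score $s^\nu$ of a product distribution is efficient and has $\mathcal R(s^\nu)=0$ and $\mathcal J(s^\nu)=\Theta(D)$.*

*(c) For every efficient network $s$,*
$$\mathcal R(s)\le\delta D^{1-\gamma}\quad\Longrightarrow\quad\mathcal J(s)\ge(1-o(1))\,\mathcal J(s^\nu).$$

Two choices of $\delta$ are instructive.

With $\delta=D^{-\gamma}$, the reverse SDE of $s^\circ$ reproduces the data with vanishing KL divergence. Yet every efficient network with $\mathcal J=o(D)$ has $\mathcal R>D^{1-2\gamma}$. Small score error with large inconsistency can therefore persist however much data and training are available.

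With $\delta=D^{1-\gamma}$, the loss of $s^\circ$ is $o(D)$. Yet every efficient network has $\mathcal J+\alpha\mathcal R=\Omega(D)$ as soon as $\alpha\ge D^{-1+2\gamma}$, although the true score makes this objective zero.

Applying Theorem 3.1 to $s^\circ$ in the second case, and then using part (c), gives the following.

**Corollary 4.3.** *Under Assumption A.1, for every $\gamma\in(0,1/2)$ there are a samplable distribution and an efficient network $b$ with*
$$\epsilon[b]\equiv0,\qquad \mathcal J(b)=o(D),\qquad \int_1^T\mathbb E_{q_t}\|\omega[b]\|_{\rm op}^2\,dt>D^{1-2\gamma}.$$

Lai et al. (2023, Proposition 4.4) derive conservativity from the score FPE when the network matches the true score at every $x$ at one noise level. The corollary shows that a vanishing score error per dimension cannot replace this hypothesis. It also shows that the curl term cannot be removed from Theorem 4.2(c).

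### 4.3. Necessity of one-way functions

**Theorem 4.4.** *Suppose that Assumption A.1 fails. Then for every samplable distribution and every $c>0$, there is an efficient conservative network with $\mathcal J+\mathcal R\le D^{-c}$ for infinitely many $D$.*

Hence the conclusion of Theorem 4.2 holds if and only if one-way functions exist.

## 5. Related work and discussions

Earlier theory studies what follows from a small residual. Lai et al. (2023) bound the likelihood gap of the probability flow ODE up to an additive constant. Deveney et al. (2023) bound the Wasserstein distance between the ODE and SDE samplers. Daras et al. (2023) characterize true scores through a martingale property together with conservativity. Niemann et al. (2026) study the residual empirically, and Sarkar (2026) develops its Burgers structure. To our knowledge, it was not known whether efficient networks can attain a small residual without losing accuracy.

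Conservativity has been examined by Salimans and Ho (2021) and Chao et al. (2023). Horvat and Pfister (2024) and Khelifa et al. (2026) show that correct sampling does not require it. In Theorem 4.2 the good network is conservative, so the obstruction comes from combining conservativity with the score FPE.

The closest lower bounds are those of Montanari and Vu (2025), who show that diffusion sampling can fail when denoising has an information-computation gap, and of Gupta et al. (2024), who derive the hardness of posterior sampling from one-way functions. In our setting with $\delta\to0$, efficient denoising is nearly Bayes-optimal and unconditional sampling succeeds. The idea of revealing a seed at a coarse scale and placing a cryptographic function of it at a finer scale is from Gupta et al.

Several other ingredients have precedents. Time-independent denoising fields appear in Poisson flow models (Xu et al., 2022) and in Sun et al. (2025). Weighting estimators by Stein's unbiased risk estimate (Stein, 1981) follows Leung and Barron (2006). Lemma 4.1 is related to the duality formulas for reciprocal processes (Rœlly and Thieullen, 2005). Integrating it along a space-time path follows the Harnack argument of Li and Yau (1986).

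Our results concern the DSM loss, or equivalently the evidence lower bound. They do not bound FID or the ODE likelihood. The hard distribution is artificial, so it does not show that the same mechanism acts on images. The threshold $\delta D$ is sharp for our family, and we do not know whether it is the largest possible over all distributions.

## 6. Conclusion

In high dimension, the score FPE by itself can be satisfied exactly by a modification of any denoiser, at a vanishing cost per dimension. Together with conservativity, it forces a network to treat easy and hard examples alike, and this can cost a constant number of bits per dimension. A natural next question is whether a penalty that exempts a small fraction of the data can keep the benefits of self-consistency without this cost.

## A. Theoretical assumption and standard tools

**Assumption A.1.** Some function computed by polynomial-size circuits cannot be inverted, on a uniformly random input, by any polynomial-size circuit family with non-negligible probability.

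We use two known results about this assumption.

**(F1)** If it holds, then for every polynomial $n(k)$ there is a polynomial-size map $G:\{\pm1\}^k\to\{\pm1\}^{n(k)}$ whose output on a uniform seed no polynomial-size circuit distinguishes from uniform with non-negligible advantage (Håstad et al., 1999).

**(F2)** Suppose it fails. Let $\mu_D$ be laws on strings sampled by polynomial-size circuits, and let $\xi$ be inverse polynomial. Then, for infinitely many $D$, a polynomial-size circuit outputs $\mu_D(z)$ within a factor $1\pm\xi$ for all $z$ outside a set of $\mu_D$-measure $\xi$ (Impagliazzo and Luby, 1989; Impagliazzo and Levin, 1990).

We also use four elementary facts. Write $P_rU(x)=\mathbb E\,U(x+\sqrt rZ)$.

**(F3)** For a bounded vector field $U$,
$$\|\nabla P_rU\|_F\le r^{-1/2}\sup\|U\|,\qquad\|\nabla\operatorname{div}P_rU\|\le\sqrt{D+1}\,r^{-1}\sup\|U\|.$$
The first bound is Bessel's inequality for $\nabla P_rU=r^{-1/2}\mathbb E[UZ^\top]$. The second follows from $\nabla\operatorname{div}P_rU=r^{-1}\mathbb E[(ZZ^\top-I)U]$, since $\mathbb E\|(ZZ^\top-I)e\|^2=D+1$ for a unit vector $e$.

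**(F4)** For the heat flows $\mu_t,\nu_t$ of two compactly supported laws (Verdú, 2010),
$$-\tfrac d{dt}\mathrm{KL}(\mu_t\|\nu_t)=\tfrac12\mathbb E_{\mu_t}\|\nabla\log\mu_t-\nabla\log\nu_t\|^2.$$

**(F5)** At each time, the mean squared score error of $s$ for a mixture is at most the average of its errors for the components. This is Jensen's inequality, since the score of the mixture is the posterior mean of the component scores.

**(F6)** An expectation of an efficiently samplable quantity with polynomial variance can be computed to any inverse-polynomial accuracy by a polynomial-size circuit. Take medians of sample means, and fix the random bits by a union bound over all inputs (Adleman, 1978).

## B. Proofs and discussions

### B.1. Proof of Theorem 3.1

Set
$$\eta=D^{-1/16},\quad N=\lceil D^{5/8}\log T\rceil,\quad t_j=T^{(j-1)/N},\quad I_j=[t_j,t_{j+1}],\quad\rho_j=\frac{\eta D}{t_j},\quad v=\frac1T.$$
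Sums run over $1\le j\le N$. Let $\Pi$ be the projection that sets the first coordinate to zero. Fix $y$, which enters only the analysis, and define
$$L_t(U)=\mathbb E\|U(y+\sqrt tZ)+Z/\sqrt t\|^2-D/t.$$
This is a sum over coordinates of terms that are each at least $-1/t$. For smooth $U$, Gaussian integration by parts gives $L_t(U)=\mathbb E\,\sigma[U](y+\sqrt tZ)$, where $\sigma[U]=\|U\|^2+2\operatorname{div}U$.

**Step 1: smooth candidates.** Let $\hat s_\tau$ be the projection of $s(\cdot,\tau)$ onto the ball of radius $3\sqrt{D/\tau}$, with $\hat s_\tau=0$ for $\tau>T$. Define
$$a_j=\sqrt{\rho_j}\,e_1+\operatorname*{avg}_{\tau\in(1+\eta)I_j}P_{\tau-t_j}\Pi\hat s_\tau,\qquad d_j=\operatorname{div}a_j.$$
Since $\tau-t_j\ge\eta t_j$, (F3) gives
$$\|a_j\|\le4\sqrt{\frac D{t_j}},\qquad\|\nabla a_j\|_F\le\frac{3\sqrt D}{\sqrt\eta\,t_j},\qquad\|\nabla d_j\|+\|\nabla\sigma[a_j]\|\le\frac{CD}{\eta\,t_j^{3/2}}.\tag{2}$$
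All derivatives of $a_j$ of any fixed order are bounded by a polynomial in $D$.

Put $g(\tau)=L_\tau(\hat s_\tau)$, so that $|g(\tau)|\le CD/\tau$. Projection does not increase the distance to $-Z/\sqrt\tau$ when $\|Z\|\le3\sqrt D$. Hence $g(\tau)\le L_\tau(s(\cdot,\tau))$ on $[1,T]$, up to an exponentially small error. Jensen's inequality and the semigroup property give
$$L_{t_j}(a_j)\le\rho_j+1/t_j+\operatorname*{avg}_{(1+\eta)I_j}g.$$
For $t\in I_j$ we have $\sqrt t-\sqrt{t_j}\le D^{-5/8}\sqrt{t_j}$, so (2) gives $|L_t(a_j)-L_{t_j}(a_j)|\le C\eta D/t_j$. Moreover,
$$\sum_j|I_j|\operatorname*{avg}_{(1+\eta)I_j}g=\frac1{1+\eta}\int_{1+\eta}^Tg.$$
Combining these estimates,
$$\sum_j\int_{I_j}L_t(a_j)\,dt\le\int_1^TL_t(s(\cdot,t))\,dt+C\eta D\log D.\tag{3}$$

**Step 2: one field for all noise levels.** Let $\lambda=\log(T\sum_j\rho_j)=O(\log D)$. At each $x$, let $a(x)$ minimize the strongly convex function
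$$a\mapsto\tfrac12\|a\|^2+\sum_j\rho_j\exp\Big(-\lambda-\frac{d_j+\langle a,a_j\rangle}{\rho_j}\Big).$$
Write $w_j>0$ for the $j$th exponential at the minimizer. Then $a=\sum_jw_ja_j$, and $a$ is smooth by the implicit function theorem. Define
$$S=\sum_jw_j\sqrt{\rho_j},\qquad Q=\sum_jw_j\rho_j,\qquad H=\sum_j\rho_jw_j(\lambda+\log w_j).$$
The first coordinate of $a$ is $S$, so $S\le\|a\|\le4S/\sqrt\eta$. The definition of $w_j$ and the inequality $z\log z\ge z-1$, applied to $z=e^\lambda w_j$, give
$$\|a\|^2+\sum_jw_jd_j=-H,\qquad H\ge Q-v.\tag{4}$$
In particular $S^2\le S\max_j|d_j|/\sqrt{\rho_j}+v$. So $S$ and every $w_j$ are polynomially bounded. For each $j$ it follows that
$$\|a\|^2\ge2\langle a,a_j\rangle-\|a_j\|^2=-\sigma[a_j]-2\rho_j(\lambda+\log w_j)\ge-\sigma[a_j]-C\rho_j\log D.\tag{5}$$

**Step 3: the divergence of the combined field.** Let $M=\sum_j(w_j/\rho_j)a_ja_j^\top$. Differentiating $a=\sum_jw_ja_j$ yields
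$$(I+M)\nabla a=\sum_jw_j\nabla a_j-\sum_j\frac{w_j}{\rho_j}\,a_j\big(\nabla d_j+(\nabla a_j)^\top a\big)^\top.\tag{6}$$
The matrix $M$ is positive semidefinite with rank at most $N$. Therefore $\|(I+M)^{-1}\|_{\rm op}\le1$ and $\|I-(I+M)^{-1}\|_F\le\sqrt N$. Also $\operatorname{tr}(\Pi\nabla a_j)=d_j$. Multiply (6) by $\Pi(I+M)^{-1}$ and take the trace. This gives $\operatorname{div}(\Pi a)=\sum_jw_jd_j+\mathcal E$, where
$$|\mathcal E|\le\sqrt N\sum_jw_j\|\nabla a_j\|_F+\sum_j\frac{w_j}{\rho_j}\|a_j\|\big(\|\nabla d_j\|+\|\nabla a_j\|_F\|a\|\big).$$
By (2) and our choice of $\eta$ and $N$, for large $D$,
$$|\mathcal E|\le\frac{3\sqrt N}{\eta^{3/2}\sqrt D}\,Q+\frac C{\eta^3\sqrt D}\,Q+\frac C{\eta^{5/2}\sqrt D}\,S^2\le\eta\,(Q+S^2).\tag{7}$$
Since $\|(I+M)^{-1}\|_{\rm op}\le1$, repeated differentiation of (6) also bounds each fixed-order derivative of $a$ by a polynomial in $D$, uniformly in $x$.

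**Step 4: solving the equation exactly.** Define $V=2v-\operatorname{div}(\Pi a)-\|\Pi a\|^2$. By (4) and (7),
$$V=2v+S^2+H-\mathcal E\ge v.$$
On each line parallel to $e_1$, consider
$$\partial_1b_1=V-b_1^2.\tag{8}$$
The interval $[\sqrt v,\sqrt{\sup V}]$ is forward invariant, and two solutions in it approach each other at exponential rate at least $2\sqrt v$. So the solutions started from $\sqrt v$ at $x_1=-m$ converge, as $m\to\infty$, to a solution on the whole line. Their derivatives in the other coordinates solve linear equations with damping $2b_1\ge2\sqrt v$. These converge too, so $b_1$ is smooth with polynomially bounded derivatives.

Set $b=b_1e_1+\Pi a$. Then $\operatorname{div}b+\|b\|^2=2v$ everywhere, and hence $\epsilon[b]\equiv0$.

**Step 5: the loss.** Take expectations at $y+\sqrt tZ$ with $t\in I_j$. From
$$\mathbb E\|b\|^2=2v-\mathbb E\langle b,Z\rangle/\sqrt t$$
and $v\le1/t$ we get $\mathbb E\|b\|^2\le4D/t$. Therefore $\mathbb E\,\partial_1b_1=\mathbb E[b_1Z_1]/\sqrt t\le2\sqrt D/t$. By (4), (7) and $S\le\|a\|$,
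$$\operatorname{div}(\Pi a)=-\|a\|^2-H+\mathcal E\le-(1-\eta)\|a\|^2+v.$$
Since $\sigma[b]=2v+\operatorname{div}b$, inequality (5) gives
$$L_t(b)\le(1-\eta)L_t(a_j)+C\rho_j\log D+3v+\frac{2\sqrt D}t\le L_t(a_j)+\frac{C\eta D\log D}t,$$
where we used $L_t(a_j)\ge-D/t$. Integrating in $t$ and applying (3) proves the loss bound.

**Step 6: efficiency.** If $s$ is efficient, (F6) computes $a_j$ and $d_j$ to any inverse-polynomial accuracy. The vector $a$ solves a strongly convex program of polynomial size within a ball of polynomial radius. As in (6), its sensitivity to $(\Pi a_j,d_j)_j$ is polynomially bounded. Finite differences then compute $V$. Finally, integrate (8) by Euler's method, starting at $x_1-D/\sqrt v$. The initial error is damped by $e^{-2D}$, and polynomially many steps give any inverse-polynomial accuracy. ∎

### B.2. Proof of Lemma 4.1

Gaussian integration by parts and the heat equation give
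$$F=\mathbb E\big[\tfrac12\|s\|^2+\operatorname{div}s\big]+\frac D{2t},\qquad\partial_t\bar s=\mathbb E\big[\partial_ts+\tfrac12\Delta s\big].$$
Hence $\partial_t\bar s-\nabla_yF=\mathbb E[\epsilon+\tfrac12(\Delta s-\nabla\operatorname{div}s)]$. The $i$th coordinate of $\Delta s-\nabla\operatorname{div}s$ is $\sum_j\partial_j\omega_{ij}$. One more integration by parts shows that its expectation is $\mathbb E(\omega Z)_i/\sqrt t$. ∎

### B.3. Proof of Theorem 4.2

Let $\kappa=\gamma/C_0$ for a large absolute constant $C_0$. Multiplicative constants may depend on $\gamma$, while the constants in exponents $O(\kappa)$ are absolute. Set
$$B=\lceil4/\kappa\rceil,\quad n=\Big\lfloor\frac{D-D^\kappa}B\Big\rfloor,\quad k=D-nB=\Theta(D^\kappa),\quad A=t_*=D^\kappa,\quad p=\delta D^{-1-5\kappa}.$$
Note that $p\to0$. Write $x=(x',x'')\in\mathbb R^k\times\mathbb R^{nB}$, and split the coordinates of $x''$ into $n$ blocks $\mathcal B_1,\dots,\mathcal B_n$ of size $B$.

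**Step 1: the distribution.** For $u\in\{\pm1\}^n$, define a law on $\{\pm1\}^{nB}$ by
$$\pi_u(w)=2^{-nB}\prod_{j=1}^n\Big(1+\tfrac12u_j\prod_{i\in\mathcal B_j}w_i\Big).$$
Take $G:\{\pm1\}^k\to\{\pm1\}^n$ from (F1). Let $K$ be uniform on $\{\pm1\}^k$ and let $W\sim\pi_{G(K)}$. Independently, let $\theta=A$ with probability $1-p$, and let $\theta$ be uniform on $[0,A]$ otherwise. The data are given by
$$Y=(\theta K,\,W).$$
This law is samplable, and $\|Y\|^2\le2D$.

Let $q_t^K$ be the density of $X_t$ given $K$ and $\theta=A$, and let $q_t^A$ be its average over $K$. Let $\nu$ be uniform on $\{\pm A\}^k\times\{\pm1\}^{nB}$. Write $\nu_t=\nu_t'\otimes\nu_t''$ for its heat flow and $s^\nu=\nabla\log\nu_t$ for its score. The heat flow of $\pi_u$ is $\nu_t''e^{\Psi_u}$, where
$$\Psi_u(x'',t)=\sum_j\log\Big(1+\tfrac12u_j\prod_{i\in\mathcal B_j}\tanh(x_i''/t)\Big),\qquad\|\nabla\Psi_u\|\le\sqrt D,\quad\|\nabla^2\Psi_u\|_{\rm op}\le C.$$
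Let $h(t)=\mathrm{KL}(\nu_t''e^{\Psi_u}\|\nu_t'')$, which is the mean of $\Psi_u$ under the flow of $\pi_u$. By symmetry it does not depend on $u$. The blocks are independent, so $h(1)=\Theta(D)$. By (F4), $-h'=\frac12\mathbb E\|\nabla\Psi_u\|^2\le D$. In each block, bound KL by $\chi^2$ and use $\mathbb E\tanh^2(X_i''/t)\le2/t$. This gives
$$h(t)\le n(2/t)^B,\qquad h(t_*)=O(D^{-3}).\tag{9}$$
Joint convexity of KL gives
$$\mathrm{KL}(q_t^A\|\nu_t)\le h(t).\tag{10}$$

**Step 2: the accurate network.** Choose $C^4$ piecewise polynomial functions as follows.

- $\chi$ increases from $0$ on $[0,1]$ to $1$ on $[2,\infty)$, and $\zeta(t)=1-\chi(t/t_*)$.
- $\varrho(z)=\Lambda\varrho_0(z/\Lambda)$ with $\Lambda=D^{1/2+\kappa}$. Here $\varrho_0$ is the identity on $[-1,1]$ and is constant on each of $(-\infty,-2]$ and $[2,\infty)$.

Put $a(x',t)=\zeta(t)\prod_{i\le k}\chi(|x_i'|)$ and
$$\Gamma=a\,\varrho\big(\Psi_{G(\operatorname{sign}x')}-h(t)\big),\qquad s^\circ=\nabla(\log\nu_t+\Gamma).$$
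The factor $a$ vanishes near every point where $\operatorname{sign}x'$ changes, so $s^\circ$ is a conservative network. It is efficient: it needs one evaluation of $G$, elementary functions, and a polynomial-size table of the Lipschitz function $h$. For $t\ge2t_*$ it equals $s^\nu$. Everywhere,
$$\|s^\circ-s^\nu\|^2\le C(D+\Lambda^2k)\le CD^{1+3\kappa}.$$
For $y$ in the support of $Y$, Tweedie's formula gives $\|s^\nu+Z/\sqrt t\|^2\le CD/t^2$ at $y+\sqrt tZ$. Therefore
$$\ell(s^\nu;y)\le CD,\qquad\ell(s^\circ;y)\le CD^{1+4\kappa}.\tag{11}$$

Now condition on $K$ and $\theta=A$, and let $u=G(K)$ and $t\le2t_*$. Let $\Omega$ be the event that $K_iX_i'>A/2$ for all $i$ and $|\Psi_u-h|<\Lambda$. Gaussian tails and Hoeffding's inequality give $\mathbb P(\Omega^c)\le e^{-D^\kappa/C}$. Every integrand below has polynomially bounded moments, so $\Omega^c$ contributes negligibly. On $\Omega$ we have $s^\circ=s^\nu+\zeta\nabla\Psi_u$.

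For $t\le t_*$, this differs from $\nabla\log q_t^K$ by at most $2A\sqrt k\,e^{-A^2/t}$, which is negligible. For $t\ge t_*$, (F4) and (10) give
$$\int_{t_*}^T\mathbb E_{q_t^A}\|s^\nu-\nabla\log q_t^A\|^2dt\le2h(t_*),\qquad\int_{t_*}^T\mathbb E\|\nabla\Psi_u\|^2dt\le2h(t_*).\tag{12}$$
By (F5), the excess loss of $s^\circ$ for $q^A$ is therefore $O(D^{-3})$. Using (F5) again, with (11) on the event $\theta<A$,
$$\mathcal J(s^\circ)\le O(D^{-3})+CpD^{1+4\kappa}\le\delta.$$

**Step 3: its residual.** Let $\mathcal D=\partial_t-\frac12\Delta-\langle s^\nu,\nabla\rangle$. Then $\epsilon[s^\circ]=\nabla r$ with $r=\mathcal D\Gamma-\frac12\|\nabla\Gamma\|^2$. We have $\mathcal D\Psi_u=\frac12\|\nabla\Psi_u\|^2$ and $\langle\nabla a,\nabla\Psi_u\rangle=0$. Hence, in each orthant of $x'$,
$$r=\varrho\,\mathcal Da-a\varrho'h'+\tfrac12\big(a\varrho'-a\varrho''-a^2\varrho'^2\big)\|\nabla\Psi\|^2-\tfrac12\varrho^2\|\nabla a\|^2.$$
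Here $|\varrho^{(j)}|\le C\Lambda^{1-j}$. The derivatives of $a$ up to order three are $D^{O(\kappa)}$. The first $k$ coordinates of $s^\nu$ and their derivatives are at most $D^{O(\kappa)}(1+\|x'\|)$. Differentiating term by term gives
$$\|\nabla r\|\le CD^{1+O(\kappa)}(1+\|x'\|),$$
and $r=0$ for $t\ge2t_*$.

On $\Omega$ the formula reduces to $\nabla r=\zeta'\nabla\Psi+\zeta(1-\zeta)\nabla^2\Psi\nabla\Psi$. This vanishes for $t\le t_*$, and its norm is at most $C\|\nabla\Psi\|$ afterwards. By (12),
$$\mathcal R(s^\circ)\le O(D^{-3})+CpD^{2+O(\kappa)}\le\delta D^{1+\gamma}.$$
This proves (a).

**Step 4: lower bounds at each amplitude.** Let $s$ be any efficient network. With $F$ and $\bar s$ as in Lemma 4.1, $Y_\theta=(\theta K,W)$ and $e=(K,0)$, define
$$f(\theta,t)=\mathbb E\,F(Y_\theta,t),\qquad m(\theta,t)=\mathbb E\langle\bar s(Y_\theta,t),e\rangle.$$
Split $f=f_{\rm key}+f_{\rm pay}$ according to the coordinates $x'$ and $x''$. Since $\mathbb E\langle Z',K\rangle=0$, Cauchy-Schwarz gives
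$$f_{\rm key}\ge m^2/(2k).\tag{13}$$

Let $f_*(t)$ be the payload loss of the exact score of $\pi_u$. Given $K$, the vector $X'$ is independent of the payload and its noise. Therefore
$$f_{\rm pay}(\theta,t)\ge f_*(t),\qquad f(A,t)-f_*(t)=\tfrac12\mathbb E_K\mathbb E_{q_t^K}\|s-\nabla\log q_t^K\|^2.\tag{14}$$
Let $f_\nu(t)$ be the payload loss of $\nabla\log\nu_t''$. By symmetry it is the same for every $W\in\{\pm1\}^{nB}$. By orthogonality, $f_\nu-f_*=-h'$. We claim that, for large $D$,
$$f_{\rm pay}(0,t)\ge f_\nu(t)-1\qquad\text{for all }t\in[1,t_*].\tag{15}$$

To prove this, note that $f_{\rm pay}=\mathbb E\|d(X)-W\|^2/(2t^2)$ for the denoiser $d(x)=x''+t\,s''(x,t)$, where $s''$ is the payload part of $s$. Replace $s$ by a circuit of accuracy $D^{-3}$, clip the result to $[-1,1]^{nB}$, and output zero if $x\notin[-D,D]^D$. The resulting denoiser $\hat d$ has mean squared error at most that of $d$ plus $o(1)$.

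Consider the following test. On input $u$, it draws $W\sim\pi_u$, sets $X=(0,W)+\sqrt tZ$, and accepts with probability $\|\hat d(X)-W\|^2/(4D)$. It can be implemented in polynomial size with negligible error, and it does not need $K$.

If $u=G(K)$, the test simulates the data at $\theta=0$. If $u$ is uniform, then $W$ is uniform, and every denoiser has mean squared error at least $2t^2f_\nu(t)$. By (F1), the two acceptance probabilities differ negligibly. The worst $t$ for each $D$ can be hard-wired, so (15) holds uniformly in $t$.

**Step 5: the excursion.** Let $z=\partial_tm-\partial_\theta f$. By Lemma 4.1,
$$|z(\theta,t)|\le\sqrt k\;\mathbb E\big[\|\epsilon[s]\|+\|\omega[s]\|_{\rm op}\|Z\|\;\big|\;\theta\big].$$
The amplitude has density $p/A$ on $[0,A)$. If $\mathcal R(s)\le\delta D^{1-\gamma}$, Cauchy-Schwarz therefore gives
$$\int_1^{t_*}\!\!\int_0^A|z|\,d\theta\,dt\le A\sqrt{kt_*}\,\sqrt{2\mathcal R(s)/p}\le CD^{1+9\kappa/2-\gamma/2}=o(D).\tag{16}$$

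Let $\tau=D^{-\kappa}$. Let $\vartheta(t)$ equal $A$ at $t=1$ and $t=t_*$, equal $0$ on $[1+\tau,t_*-\tau]$, and be linear on the two remaining intervals. The function $t\mapsto\int_{\vartheta(t)}^Am(\theta,t)\,d\theta$ vanishes at both endpoints. Its derivative is
$$f(A,t)-f(\vartheta,t)-\vartheta'm(\vartheta,t)+\int_\vartheta^Az\,d\theta.$$
By (13), $f+\vartheta'm\ge f_{\rm pay}-k\vartheta'^2/2$. Integrating in $t$ and using (16),
$$\int_1^{t_*}f(A,t)\,dt\ge\int_1^{t_*}f_{\rm pay}(\vartheta(t),t)\,dt-\frac{kA^2}\tau-o(D).$$
Here $kA^2/\tau=O(D^{4\kappa})=o(D)$. Apply (15) where $\vartheta=0$ and (14) elsewhere. With (9) and $|h'|\le D$, we obtain
$$\tfrac12\int_1^{t_*}\mathbb E_K\mathbb E_{q_t^K}\|s-\nabla\log q_t^K\|^2dt\ge h(1+\tau)-h(t_*-\tau)-o(D)=h(1)-o(D).\tag{17}$$

**Step 6: conclusion.** Since $q_1\ge(1-p)2^{-k}q_1^K$, we have $\mathrm{KL}(q_1^K\|q_1)\le k+1$. By (F4),
$$\tfrac12\int_1^T\mathbb E_{q_t^K}\|\nabla\log q_t^K-\nabla\log q_t\|^2dt\le k+1.$$
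Minkowski's inequality now bounds the square root of the left side of (17) by $\sqrt{\mathcal J(s)/(1-p)}+\sqrt{k+1}$. Hence
$$\mathcal J(s)\ge h(1)-o(D).\tag{18}$$

The network $s^\nu$ is an efficient true score, so it has $\mathcal R=0$ and satisfies (18). In the other direction, (F4), (F5), (10) and (11) give $\mathcal J(s^\nu)\le h(1)+CpD$. Thus $\mathcal J(s^\nu)=h(1)+o(D)=\Theta(D)$. This proves (b), and (18) proves (c). ∎

**Remark.** Only the first moment of $\epsilon[s]$ enters the bound on $z$. For conservative networks, the conclusion of (c) therefore also holds whenever $\int_1^T\mathbb E_{q_t}\|\epsilon[s]\|\,dt\le\delta D^{-\gamma}$. Up to normalization, this integrand is the residual that Lai et al. plot.

### B.4. Proof of Theorem 4.4

Let $\mathcal U=[-D^4,D^4]^D\times[\frac12,T+1]$. Since $\|Y\|\le D$, the function $\log q_t(x)$ and its derivatives up to order four are bounded on this time range by a fixed polynomial in $D$ and $\|x\|$. Below, $C$ is an absolute constant.

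Draw $t$ uniformly from $[\frac12,T+1]$ and round $(X_t,t)$ to an inverse-polynomial grid, using a special symbol outside $\mathcal U$. A polynomial-size circuit samples the resulting string within any inverse-polynomial total variation. Two laws at total variation $\xi^2$ have probability ratio $1\pm\xi$ outside a set of mass $O(\xi)$. So (F2) estimates the probability of a grid cell, and hence the density on it.

Thus, for any inverse polynomial $\xi$ and infinitely many $D$, a polynomial-size circuit computes a function $\hat\phi$ with
$$|\hat\phi(x,t)-\log q_t(x)|\le\xi$$
outside a set of probability $\xi$. Clip $\hat\phi$ to $[-D^C,D^C]$ and set it to zero outside $\mathcal U$.

Convolve $\hat\phi$ with a smooth product mollifier in $(x,t)$ of radius $r\le D^{-C}$, and call the result $\phi$. The derivatives of the mollifier up to order three have $L^1$ norm at most $D^Cr^{-3}$. On $\mathcal U$, the density changes by at most a factor of two over distance $r$. The event $\|X_t\|_\infty>D^4/2$ has exponentially small probability. Consequently, every derivative of $\phi-\log q$ of order at most three has norm at most
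$$D^C\big(r+\xi^{1/4}r^{-3}\big)$$
in $L^4(q_t(x)\,dx\,dt)$ on $[1,T]$.

The residual $\epsilon[\nabla\phi]$ is a quadratic polynomial in the derivatives of $\phi$ up to order three, and it vanishes when $\phi=\log q$. Choose first $r$ and then $\xi$ to be sufficiently small inverse polynomials. Hölder's inequality gives $\mathcal J(\nabla\phi)+\mathcal R(\nabla\phi)\le D^{-c}$. The network $\nabla\phi$ is conservative, and it is efficient by (F6). ∎
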